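# Round–Accuracy Limits of Distributed Inverse Constrained Reinforcement Learning with Short Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far communication can be reduced in the distributed inverse constrained reinforcement learning (D-ICRL) of Liu and Zhu. We consider $N$ learners who hold equal shares of $m$ independent demonstrations of a constrained soft Bellman policy, with linear features and known finite dynamics. For each fixed discount factor and number of rounds $R$, and all large $N$, we construct an environment in which every protocol with $R$ rounds of $N$-bit broadcasts has worst-case excess log-loss $\Omega(N^{2^{-R}}/m)$. The environment has a very large state space, but the number of features and the size of the weights are polylogarithmic in $N$. An averaging algorithm matches the bound up to factors polylogarithmic in $m$ whenever the features and weights have this size. In this regime, the worst-case price of distributing the data is $\sqrt N$ after one round, and each further round takes its square root.

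## 1 Introduction

Inverse constrained reinforcement learning explains the behavior of experts through a reward and a cost. Liu and Zhu [1] introduced a version in which the demonstrations are split among learners who do not pool them. Their algorithm comes with consensus and stationarity guarantees. They state the goal of learning as well as a centralized learner [1, Appendix D.3], and they name frequent communication as a limitation [1, Section 7].

The limitation looks easy to remove. Their algorithm reads the data only through sums of features, so one exchange of these sums suffices to simulate all of it. We show that the goal is harder to meet. Under stochastic dynamics, feature sums can lose a factor of about $\sqrt N$ in accuracy. No other short message does better in one round, and no fixed number of rounds removes the polynomial loss.

**Related works.** The guarantees in [1] and its streaming extension [2] give no lower bound on rounds. For a centralized learner, rates of order $1/m$ are known for behavior cloning [4] and for maximum causal entropy inverse reinforcement learning [3, 5]. The rate in [5] involves an effective dimension that can be large under stochastic dynamics. Paper [5] also identifies the transition-noise term that separates feature matching from maximum likelihood. We determine how much interaction is needed to remove that noise.

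In distributed learning, paper [6] bounds total bits. The information-theoretic round bounds of [7, 8] concern a single round. Paper [9] gives round–speedup trade-offs for bandits, where interaction determines which samples are collected. Here the samples are fixed in advance, messages are arbitrary, and learners may reuse their data in every round. We know of no earlier lower bound on rounds for distributed inverse reinforcement learning.

Our lower bound borrows pointer chasing from [10], hiding a relevant instance among decoys from [11], and the difficulty of reporting an unknown coordinate from [12]. The new step is to make a policy with few linear features produce such a hierarchy, with each level hidden just below the sampling noise of the previous one. The upper bound uses known devices: denoising expert moments with a pilot policy [13], value functions as control variates [14], and iterating a pilot estimate [15].

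**Contribution statement.** There are three contributions, all in the model of Section 2. First, we prove the lower bound $\Omega(N^{2^{-R}}/m)$ for $N$-bit messages, large $N$, and $R\le\log_2\log_8N$. Second, we give an algorithm with the same exponent, up to a factor polynomial in the dimension, weight bound, horizon, and $\log m$. Third, we show that every method based only on local feature sums, including D-ICRL, has worst-case loss $\Omega(\sqrt N/m)$ however long it runs.

## 2 Model

**Experts.** An *environment* consists of finite joint state and action sets $\mathcal S,\mathcal A$, a discount factor $\gamma\in(0,1)$, an initial law $P_0$, a transition kernel $P$, and reward and cost features $\phi=(\phi_r,\phi_c):\mathcal S\times\mathcal A\to[0,1]^d$. Let $H=1/(1-\gamma)$.

A reward weight $\omega_r$, a cost weight $\omega_c$ with entries in $[0,1]$, and a multiplier $\lambda\le0$ give the parameter $\theta=(\omega_r,\lambda\omega_c)$. Let $\Theta$ be the compact convex set of such parameters with $\|\theta\|_1\le\Lambda$, where $\Lambda\ge1$. The constrained soft Bellman policy of [1] is
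$$\pi_\theta(a|s)=e^{Q_\theta(s,a)-V_\theta(s)},\qquad Q_\theta=\theta^\top\phi+\gamma PV_\theta,\qquad V_\theta(s)=\ln\sum_a e^{Q_\theta(s,a)},$$
where $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$.

**Assumption 1.** *The experts follow $\pi_E=\pi_{\theta_E}$ for an unknown $\theta_E\in\Theta$.*

**Learners.** There are $N$ learners, who know the environment and $\Lambda$.

**Assumption 2.** *Each learner holds $n$ trajectories of $\pi_E$. All $m=Nn$ trajectories are independent.*

**Communication network.** An *$(R,b)$-protocol* has $R$ rounds. In each round, every learner simultaneously broadcasts $b$ bits. A message may depend on the sender's data, all earlier messages, and public and private randomness. The common output $\hat\pi$ is a function of the messages and the public randomness. It may be any policy, and computation is unrestricted.

This is the complete graph of [1, Assumption 3]. It can simulate any sparser network with the same number of steps and bits sent per learner.

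## 3 Notions and notations

**Feature expectations.** Let
$$\mu_\theta(s)=E^{\pi_\theta}\Big[\sum_{t\ge0}\gamma^t\phi(S_t,A_t)\,\Big|\,S_0=s\Big]\in[0,H]^d.$$
The averages of $\mu_\theta$ and $V_\theta$ under $P_0$ are $\bar\mu_\theta$ and $\bar V_\theta$. Feature matching is the convex program
$$\mathrm{Fit}(\hat\mu)\in\arg\min_{\theta\in\Theta}\ \{\bar V_\theta-\theta^\top\hat\mu\},$$
with a fixed rule for ties.

**Corrected feature counts.** Put $\psi_\theta=\phi+\gamma P\mu_\theta-\mu_\theta\in[-H,H]^d$. For a trajectory $\zeta$ and a *pilot* $\theta$, define
$$X_\theta(\zeta)=\bar\mu_\theta+\sum_{t\ge0}\gamma^t\psi_\theta(s_t,a_t).$$

**Notations.** The subscript $E$ stands for $\theta_E$. We write KL for relative entropy and TV for total variation distance.

## 4 Problem formulation

The outer problem of [1] maximizes the discounted log-likelihood of the demonstrations. We measure an output by its expected deficit in that objective on a new trajectory:
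$$\mathcal L(\hat\pi)=E^{\pi_E}\sum_{t\ge0}\gamma^t\,\mathrm{KL}\big(\pi_E(\cdot|S_t)\,\|\,\hat\pi(\cdot|S_t)\big).$$
Write $\mathcal L(\theta)=\mathcal L(\pi_\theta)$ and $\mathcal L^+=\mathcal L+1/m$. The problem is to find the smallest loss that an $(R,b)$-protocol can guarantee for every $\theta_E$.

**Remark 1.** Assumption 1 places the experts in the family that D-ICRL fits, with a finite multiplier. Section 2 of [1] instead describes exactly optimal experts with zero cost budget. Our lower bound also holds for such experts: declare all features to be reward features and take zero cost. The proof applies because it works with an exactly optimal policy. Our upper bound needs Assumption 1.

## 5 Lower bound, algorithm and guarantee

This section states the results. All proofs are in the Appendix.

**Theorem 1.** *(Lower bound) There are absolute constants $c,C,N_0>0$ with the following property. Let $\gamma\in(0,1)$, $n\ge1$, $N\ge N_0$, and $1\le R\le\log_2\log_8N$. There are an environment and a weight bound with*
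$$d\le(\ln N)^{CR},\qquad \Lambda\le(\ln N)^{CR^2}(H/\gamma)^{R+2},$$
*such that, under Assumptions 1 and 2, every $(R,N)$-protocol satisfies*
$$\Pr\Big[\mathcal L(\hat\pi)\ge c\,\frac{N^{2^{-R}}}{m}\Big]\ge\frac14$$
*for some $\theta_E\in\Theta$. This holds even if $\omega_r$ and $\lambda$ are known and $\omega_c$ is known to be binary.*

The matching algorithm uses each estimate as the pilot for the next. Let $\kappa=\lceil\log_2\log_2m\rceil$ and $R'=\min\{R,\lceil\log_2\log_2N\rceil\}$.

---

**Algorithm 1** Iterated corrected feature matching

1. Each learner $v$ sets $\theta^{[v]}=0$.
2. If $n\ge2\kappa$, each learner repeats the following $\kappa$ times. It averages $X_{\theta^{[v]}}$ over $\lfloor n/(2\kappa)\rfloor$ unused local trajectories and replaces $\theta^{[v]}$ by Fit of this average.
3. Fix $R'$ disjoint groups of $\lfloor N/R'\rfloor$ learners.
4. For $k=1,\dots,R'$:
   - Each learner $v$ in group $k$ broadcasts the average of $X_{\theta^{[v]}}$ over its unused trajectories, rounded to the nearest multiples of $1/(\Lambda m)$.
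   - Every learner replaces $\theta^{[v]}$ by Fit of the average message.
5. Output the policy of the common final parameter $\hat\theta$.

---

A good pilot reduces the variance in the directions that matter. Let $\Gamma=32\Lambda^2H^4\lceil H\ln(2\Lambda H^3m)\rceil$.

**Lemma 1.** *Under Assumption 1, all $\theta,\theta'\in\Theta$ satisfy $E X_{\theta'}=\bar\mu_E$ and*
$$\mathrm{Var}\big((\theta-\theta_E)^\top X_{\theta'}\big)\le\Gamma\big(\mathcal L^+(\theta)+\mathcal L^+(\theta')\big).$$

**Lemma 2.** *(Square-root step) Suppose Assumption 1 holds. Let $\zeta_1,\dots,\zeta_{m'}$, with $m'\le m$, be independent demonstrations that are jointly independent of random pilots $\theta_1,\dots,\theta_{m'}\in\Theta$. Let $\hat\mu$ be within $1/(2\Lambda m)$ of $\frac1{m'}\sum_iX_{\theta_i}(\zeta_i)$ in every coordinate. If $\sigma\ge\Gamma d/m'$, $x\ge1$, and $E\mathcal L^+(\theta_i)\le9\sigma x$ for all $i$, then*
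$$E\mathcal L^+(\mathrm{Fit}(\hat\mu))\le9\sigma\sqrt x.$$

**Theorem 2.** *(Upper bound) Suppose Assumptions 1 and 2 hold, $N\ge4$, and $R\ge1$. In every environment, Algorithm 1 uses at most $R$ rounds of $O(d\ln(\Lambda Hm))$-bit messages, and*
$$E\mathcal L(\hat\theta)\le108\,\kappa\Gamma d\,\frac{N^{2^{-R}}}{m}.$$

In both corollaries, Assumptions 1 and 2 hold, $\gamma$ is fixed, $n$ is at most polynomial in $N$, and $N\to\infty$.

**Corollary 1.** *Consider protocols with $N$-bit messages.*

*(i) Fix $R$ and a sufficiently large constant $C'=C'(R,\gamma)$. Over environments with $d,\Lambda\le(\ln N)^{C'}$, the optimal worst-case expected loss after $R$ rounds is $N^{2^{-R}}/m$, up to a factor polylogarithmic in $N$.*

*(ii) Fix a sufficiently large $C'=C'(\gamma)$. Over environments with $d,\Lambda\le e^{C'(\ln\ln N)^3}$, expected loss $e^{O((\ln\ln N)^3)}/m$ is attained in $\lceil\log_2\log_2N\rceil$ rounds. Any guarantee of this form requires $\log_2\log_2N-O(\ln\ln\ln N)$ rounds.*

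**Corollary 2.** *There is an environment with $d$ and $\Lambda$ polylogarithmic in $N$ in which every method that reads the data only through the local sums $\sum_\zeta\sum_t\gamma^t\phi(s_t,a_t)$ has worst-case expected loss $\Omega(\sqrt N/m)$. This includes D-ICRL with any data-independent initialization, step sizes, and iteration counts. In the same environment, Algorithm 1 with $\lceil\log_2\log_2N\rceil$ rounds has expected loss at most $(\ln N)^{O(1)}/m$.*

**Remark 2.** If $P_0$ and $P$ are deterministic, $X_\theta$ telescopes to the ordinary feature count for every pilot. Lemma 2 with pilot $\theta_E$ then gives expected loss at most $9\Gamma d/m$ in one round. The need for interaction therefore comes from randomness in the environment.

## 6 The hard environment

The unknown cost weights are arranged as keys on $R+1$ levels. The keys of one level select entries in large random tables. These entries determine whether a demonstration depends on the next level's keys, and they add noise that masks this dependence.

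Suppose that $n_k$ demonstrations depend on level $k$. Until its keys are known, the $n_{k+1}$ demonstrations that also depend on level $k+1$ cannot be singled out. Their effect stays below the noise if $n_{k+1}\ll\sqrt{n_k}$. Starting from $n_1\approx N$, we can therefore hide about $N^{2^{-R}}$ informative demonstrations for $R$ rounds.

### 6.1 Keys, tables and values

Let $\ell=\lceil\log_2N\rceil$. Levels $1,\dots,R$ have $\ell$ nodes each. Level $R+1$ has one node, the *root*. Thus there are $J=R\ell+1$ nodes. Write $i\prec j$ if $i$ has a lower level than $j$.

A node $j$ on level $k$ has a key $z_j\in\{0,1\}^{d_k}$, where $d_k=\ell^{5(R+1-k)}$. The root key is a single bit. The total number of key bits is $K\le2\ell^{5R+1}$.

Let $M=3K\ell$, and let $\nu(x)\propto2^{-x/K}$ be a law on $\{0,\dots,M\}$. Since $R\le\log_2\ell$, we have $M=N^{o(1)}$ uniformly in $R$. Throughout, $N$ exceeds a sufficiently large absolute constant. With $\nu(-1)=0$, we have
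$$\nu(x)\ge2^{-4\ell},\qquad \nu(x-1)\le2^{1/K}\nu(x)\quad(0\le x\le M),\qquad \nu(M)\le N^{-3}.\tag{1}$$

Set $c_0=1/400$ and
$$\delta_1=c_0^2\,4^{1-R}N^{-1/2},\qquad \delta_k=4N^{-2^{-k}}\ \ (2\le k\le R),\qquad q_k=\delta_k^{1/\ell},\qquad p_k=\prod_{k'<k}\delta_{k'}.$$
Then $1/N\le\delta_k\le1/2$, so $1/2\le q_k\le1-1/(2\ell)$. For $1\le k\le R$, direct calculation gives
$$p_{k+1}=c_0^2\,4^{k-R}N^{2^{-k}-1},\qquad Np_k\delta_k^2\le4c_0^2\,4^{k-R}.\tag{2}$$

An *entry* for a node $i$ on level $k\le R$ consists of:

- a *gate* $g\sim\mathrm{Bernoulli}(q_k)$;
- for every $j\succ i$, a *mask* $x_j$ of the same length as $z_j$, with coordinates drawn from $\nu$.

All these components are independent. The table $T_i$ holds independent entries indexed by $\{0,1\}^{d_k}$. A *board* $T$ consists of independent tables, one for each non-root node.

A board and the keys determine a *value* $u_j$ for each node, in increasing order of level. For $j$ on level $k$,
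$$u_j=\sum_{i\prec j}x_{i,j}+e_kz_j,\qquad e_k=\prod_{i\prec j}g_i,\qquad \big(g_i,(x_{i,j})_{j\succ i}\big)=T_i(u_i\bmod2).\tag{3}$$
In particular, $e_1=1$. The address read by a node depends only on lower tables. For fixed keys, the entries read are therefore independent, and $\Pr(e_k=1)=p_k$.

### 6.2 Dynamics, rewards and costs

One expert suffices. Let $U=JM$ and $\mathcal A=\{0,\dots,U\}^{d_1}$. Keys, masks, and values are padded with zeros to length $d_1$, so every value is an action. A table reads only as many leading coordinates as its index requires.

There is an absorbing state $\bot$. The other states are triples $(T,j,\mathsf c)$. The *caller* $\mathsf c$ is empty if $j$ is the root. Otherwise it is a pair $(j',a')$ with $j\prec j'$ and $a'\in\mathcal A$.

With probability $1/n$, a trajectory starts at the root with a random board. Otherwise it starts at $\bot$. After action $a$ in state $(T,j,\mathsf c)$, a node $i$ is drawn uniformly from all $J$ nodes. The next state is $(T,i,(j,a))$ if $i\prec j$, and $\bot$ otherwise.

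Let $G=16Jd_1U^2H/\gamma$, and put $w_j=G^{R+2-k}$ for $j$ on level $k$. The net reward $\rho_z$ is zero at $\bot$, and
$$\rho_z((T,j,\mathsf c),a)=w_j\Big[\frac{a^\top z_j}{J}+\Big(1-\frac1{2J}\Big)a^\top\mathbf1-\|a\|_2^2\Big]+\mathrm{pay}_{\mathsf c}(a).$$
The payment is zero at the root. Otherwise, with $(g,x)=T_j(a\bmod2)$,
$$\mathrm{pay}_{(j',a')}(a)=\frac{w_{j'}}{\gamma}\,(a')^\top\big(2Jx_{j'}-(1-g)\mathbf1\big).$$
Since $w_{j'}\le w_j/G$,
$$|\mathrm{pay}_{(j',a')}(a)|\le\frac{2d_1U^2w_{j'}}{\gamma}\le\frac{w_j}{8J},\qquad |\rho_z|\le G^{R+2}.\tag{4}$$

Let $\rho_{\mathbf1}$ be the net reward when all $K$ key bits equal one. The single reward feature is $(\rho_{\mathbf1}+G^{R+2})/(2G^{R+2})$, with weight $\omega_r=2G^{R+2}$. Bit $\iota$ of key $z_j$ has a cost feature equal to $w_ja_\iota/(JG^{R+2})$ at states with node $j$, and zero elsewhere. All features lie in $[0,1]$.

Take $\lambda=-G^{R+2}$ and $\omega_c=\mathbf1-z$. The resulting parameter satisfies $\theta_z^\top\phi=\rho_z+G^{R+2}$, and the added constant does not affect the policy. The choices $d=K+1$ and $\Lambda=(K+2)G^{R+2}$ satisfy the bounds of Theorem 1.

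**Lemma 3.** *In every state $(T,j,\mathsf c)$, the unique optimal action for $\rho_z$ is $u_j$. The policy $\pi_{\theta_z}$ chooses it with probability at least $1-N^{-2}$.*

A trajectory thus reveals its whole board but at most one value per level. The nodes it does not visit still influence the actions that it shows.

## 7 Discussion and future work

Under Assumptions 1 and 2, doubly logarithmically many averaging rounds give loss of order $1/m$, up to the factor $\kappa\Gamma d$. Theorem 1 determines the best exponent of $N$ for each fixed number of rounds of short messages. Corollary 2 concerns prediction on new trajectories, which the optimization guarantees of [1] do not address.

Three limitations remain. (i) The dependence on $d$, $\Lambda$, and $H$ is not matched. (ii) A board takes quasi-polynomially many bits in $N$ to describe. Any separation of this kind needs local data that do not fit in a message, but smaller examples may exist. (iii) The upper bound assumes known dynamics, exact planning, and a finite multiplier.

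## A Appendix: notions and notations

This section sets up the lower bound. Draw the keys $z$ uniformly, and write $z_{\le k}$ for the keys on levels at most $k$.

**Optimal demonstrations.** Let $\pi_z^*$ choose $u_j$ at node $j$ and act uniformly at $\bot$, as $\pi_{\theta_z}$ also does at $\bot$. The expected number of steps outside $\bot$, over all demonstrations, is at most $N(R+1)$. By Lemma 3, replacing $\pi_{\theta_z}$ by $\pi_z^*$ changes the law of the data by at most $(R+1)/N$ in TV. We work with $\pi_z^*$ and account for this error at the end of B.3.

**Schedules.** A demonstration is *active* if it starts at the root. Its *route* is the sequence of nodes it visits. The *schedule* lists the active demonstrations and their routes. It is independent of the keys and boards.

Learner $v$ has $\tau_v\sim\mathrm{Binomial}(n,1/n)$ active demonstrations. Call a schedule *regular* if
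$$\max_v\tau_v<\ell,\qquad \sum_v\tau_v2^{\tau_v}\le64N.$$
We have $\Pr(\tau_v\ge\ell)\le1/\ell!$ and $E[\tau_v2^{\tau_v}]=2(1+1/n)^{n-1}\le2e$. A union bound and Markov's inequality show that the schedule is regular with probability at least $9/10$.

Condition on a regular schedule, all actions at $\bot$, and all randomness of the protocol. The protocol is now deterministic. The input of learner $v$ consists of its boards and the values on its routes. Let $\mathsf P_v^z$ be its law. Given $z$, the joint law of the inputs is $\mathsf P^z=\bigotimes_v\mathsf P_v^z$.

**Comparison laws.** Fix a level $k\le R$. A node on this level is *hidden* for $v$ if it lies on none of $v$'s routes. There are at least $\ell-\tau_v\ge1$ hidden nodes.

Define $\mathsf Q_v^z$ like $\mathsf P_v^z$, with one change. On each board with $e_k=1$, every hidden node uses a fresh independent entry in (3) instead of the entry in its table. The learner still sees the original board. Put $\mathsf Q^z=\bigotimes_v\mathsf Q_v^z$. The dependence on $k$ is suppressed.

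Finally, let $B=RN+2\ell$ and $\mathrm{He}^2(\alpha,\alpha')=\sum(\sqrt\alpha-\sqrt{\alpha'})^2$. We use three standard facts: $\mathrm{TV}\le\mathrm{He}$, $\mathrm{He}^2$ is subadditive over products, and discarding variables cannot increase He.

## B Appendix: proof

Subsections B.1–B.3 prove the lower bound, B.4–B.6 prove the upper bound, and B.7 proves the corollaries.

### B.1 Proof of Lemma 3

Let $Q^*$ be the unregularized optimal action value for $\rho_z$. Let $o_j$ count the nodes $i\prec j$ with $g_i=0$, and put
$$\bar u_j=\sum_{i\prec j}x_{i,j}+\frac12\mathbf1+\frac{z_j-(o_j+\frac12)\mathbf1}{2J}.$$
A coordinate of $\bar u_j$ has fractional part $\frac12+\frac1{4J}$ if $o_j=0$ and its key bit is one. Otherwise its fractional part lies in $[\frac1{4J},\frac12-\frac1{4J}]$. Hence $u_j$ is the nearest integer vector, and every action $a\ne u_j$ satisfies
$$\|a-\bar u_j\|_2^2-\|u_j-\bar u_j\|_2^2\ge\frac1{2J}.\tag{5}$$

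We show by induction on the level that
$$Q^*((T,j,\mathsf c),a)=C_j-w_j\|a-\bar u_j\|_2^2+\mathrm{pay}_{\mathsf c}(a),\tag{6}$$
where $C_j$ depends on neither $a$ nor $\mathsf c$. By (4) and (5), equation (6) implies that $u_j$ beats every other action by at least $w_j/(4J)$. It also implies that the optimal state value depends on $\mathsf c$ only through the term $\mathrm{pay}_{\mathsf c}(u_j)$.

Assume (6) on all levels below that of $j$, which is vacuous on level 1. Up to a constant, the discounted continuation value of action $a$ at $j$ is then
$$w_j\,a^\top\Big(2\sum_{i\prec j}x_{i,j}-\frac{o_j}{J}\mathbf1\Big).$$
Adding $\rho_z$ gives $w_j(2a^\top\bar u_j-\|a\|_2^2)+\mathrm{pay}_{\mathsf c}(a)$, which proves (6).

A log-sum-exp exceeds the maximum by at most $\ln|\mathcal A|$. Iterating the Bellman operators shows that the soft action value for $\rho_z$ lies in $[Q^*,Q^*+H\ln|\mathcal A|]$. Since $w_j\ge G$ and $\ln|\mathcal A|\le d_1U^2$, the probability of an action other than $u_j$ is at most
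$$\exp\big((1+H)\ln|\mathcal A|-G/(4J)\big)\le e^{-2U^2}\le N^{-2}.\qquad\square$$

### B.2 Intermediate results

The first lemma shows that a short message chosen without the level-$k$ keys cannot detect the fresh entries.

**Lemma 4.** *Fix $v$, $z_{<k}$, and disjoint sets of inputs $(A_y)_{y\in\{0,1\}^N}$ with union $A$. With probability at least $1-N^{-2}$ over $z_{\ge k}$,*
$$\sum_y|\mathsf P_v^z(A_y)-\mathsf Q_v^z(A_y)|\le N^{-2}\big(\mathsf Q_v^z(A)+2^{-B}\big).\tag{7}$$

*Proof.* Fix all keys except the keys $z'$ of the hidden nodes. Let $\tilde T$ consist of the hidden nodes' tables on those boards of $v$ with $e_k=1$. Let $\xi$ consist of all other tables of $v$.

Each $e_k$ is determined by lower tables. Hence, given $\xi$, the entries of $\tilde T$ are independent and have their original laws. Condition on $\xi$.

Let $W^{z'}$ be the tuple of entries read from $\tilde T$, and let $W$ be a tuple of fresh entries. On boards with $e_k=0$, the keys $z'$ play no role. On the other boards, they affect the route values only through the entries read. There is therefore a function $f$, independent of $z'$, such that the route values are $f(W^{z'})$ under $\mathsf P_v^z$ and $f(W)$ under $\mathsf Q_v^z$. In particular, $\mathsf Q_v^z$ does not depend on $z'$.

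The tuple $W$ has at most $\ell^2$ entries. Each has at most $2\ell d_{k+1}$ scalar components, and every possible value of a component has probability at least $2^{-4\ell}$. Thus every $o$ in the range of $f$ satisfies
$$\Pr(f(W)=o)\ge\alpha_0:=2^{-8\ell^4d_{k+1}}=2^{-8d_k/\ell}.\tag{8}$$

Let $\mathcal E$ be an event about $\tilde T$ that does not depend on $z'$ and has probability $\alpha>0$. The law of $\tilde T$ given $\mathcal E$ has relative entropy $\ln(1/\alpha)$ from its original law.

By (3), each address in $\tilde T$ is a fixed vector plus the node's key, modulo 2. Add the same vector of $\{0,1\}^{d_k}$ to all hidden keys. As this vector varies, the resulting $2^{d_k}$ tuples occupy disjoint cells. Relative entropy from a product law is superadditive over disjoint blocks, so
$$E_{z'}\,\mathrm{KL}\big(\mathrm{law}(W^{z'}|\mathcal E)\,\|\,\mathrm{law}(W)\big)\le2^{-d_k}\ln(1/\alpha).$$
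Pinsker's and Jensen's inequalities give, for every $o$,
$$E_{z'}\big|\Pr(\mathcal E,\ f(W^{z'})=o)-\alpha\Pr(f(W)=o)\big|\le2^{-d_k/2}\alpha\sqrt{\ln(1/\alpha)}\le2^{-d_k/2}N\big(\alpha+2^{-B-N}\big).\tag{9}$$
For $\alpha\ge2^{-B-N}$, the last step uses $B+N\le N^2$. For smaller $\alpha$, it also uses that $\alpha\sqrt{\ln(1/\alpha)}$ increases on $(0,1/2]$. The final bound holds trivially when $\alpha=0$.

Apply (9) to the events $\mathcal E_{y,o}=\{\tilde T:(\xi,\tilde T,o)\in A_y\}$. By (8), there are at most $2^N/\alpha_0$ pairs $(y,o)$, and
$$\sum_{y,o}\Pr(\mathcal E_{y,o})\le\mathsf Q_v^z(A|\xi)/\alpha_0.$$
Sum over the pairs and average over $\xi$. The left side of (7) then has expectation over $z'$ at most
$$N2^{-d_k/2+8d_k/\ell}\big(\mathsf Q_v^z(A)+2^{-B}\big)\le N^{-4}\big(\mathsf Q_v^z(A)+2^{-B}\big),$$
because $d_k\ge\ell^5$ and $\ell\ge32$. Markov's inequality proves the lemma. $\square$

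The second lemma shows that, with fresh entries, even the pooled data reveal little about higher keys.

**Lemma 5.** *Let $z^0$ be $z$ with all keys above level $k$ set to zero. For every $z$,*
$$\mathrm{TV}(\mathsf Q^z,\mathsf Q^{z^0})\le16c_0\,2^{k-R}+N^{-1/2}.$$

*Proof.* Under either law, the active demonstrations are independent. Consider one that belongs to learner $v$. Let $\eta\ge\ell-\tau_v$ be the number of hidden nodes, and fix one hidden node $i_0$.

Condition on the board and on the fresh masks of the other hidden nodes. These variables have the same law under $z$ and $z^0$. They determine the same values on levels at most $k$.

Call the board *live* if $e_k=1$ and all non-hidden nodes on level $k$ read gate one. This has probability $p_kq_k^{\ell-\eta}$. If the board is not live, then $e_{k'}=0$ for every $k'>k$, and the two conditional laws agree.

Suppose the board is live. Let $\alpha$ be the conditional law of the values above level $k$ when their key terms are omitted from (3). Let $\alpha'$ be their conditional law under $z$ when all fresh gates equal one. Fresh gates are independent of fresh masks. The two laws to compare are therefore
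$$\alpha\qquad\text{and}\qquad(1-q_k^\eta)\alpha+q_k^\eta\alpha'.$$

Under $\alpha$, we have $u_j=x_{i_0,j}+F_j$. Under $\alpha'$, we have $u_j=x_{i_0,j}+F_j+\tilde e_jz_j$. Here $F_j$ and $\tilde e_j\in\{0,1\}$ are functions of the values on levels strictly between $k$ and that of $j$. The function $F_j$ is the same in both cases.

The probability of a given value vector is thus a product of at most $K$ factors, one for each coordinate $x$ of the vectors $u_j-F_j$. The factor is $\nu(x)$ under $\alpha$, and $\nu(x)$ or $\nu(x-1)$ under $\alpha'$. By (1), $\alpha'\le2\alpha$ on the support of $\alpha$. Leaving that support requires a mask coordinate of $i_0$ to equal $M$, which has probability at most $KN^{-3}$.

The conditional squared Hellinger distance is consequently at most
$$q_k^{2\eta}\sum_{\alpha>0}\frac{(\alpha'-\alpha)^2}{\alpha}+KN^{-3}\le q_k^{2\eta}+KN^{-3}.$$
Average over the conditioning and use $q_k\ge1/2$. This demonstration contributes at most
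$$p_kq_k^{\ell+\eta}+KN^{-3}\le p_k\delta_k^2\,2^{\tau_v}+KN^{-3}.$$
Sum over active demonstrations. Regularity and (2) give
$$\mathrm{He}^2(\mathsf Q^z,\mathsf Q^{z^0})\le64Np_k\delta_k^2+\ell KN^{-2}\le256c_0^2\,4^{k-R}+1/N.$$
Taking square roots proves the lemma. $\square$

### B.3 Proof of Theorem 1

Let $\Pi_k(\mathsf P)$ be the law of the first $k$ rounds under input law $\mathsf P$. Put $\Pi_k^0(z)=\Pi_k(\mathsf Q^{z^0})$, using the comparison law for level $k$. This depends only on $z_{\le k}$. Let $\Pi_0^0$ be the law of the empty history, and define
$$\varepsilon_k=E_z\,\mathrm{TV}\big(\Pi_k(\mathsf P^z),\Pi_k^0(z)\big),\qquad\varepsilon_0=0.$$

**Claim 1.** *For $1\le k\le R$, we have $\varepsilon_k\le\varepsilon_{k-1}+16c_0\,2^{k-R}+2N^{-1/2}$.*

*Proof.* For a history $h$ of $k-1$ rounds, let $A_v(h)$ be the set of inputs on which $v$ would send its messages in $h$, given the earlier rounds of $h$. Partition it into sets $A_v(h,y)$ according to $v$'s next message $y$. Under a product input law, the probability of $(h,y_1,\dots,y_N)$ is the product of the probabilities of the sets $A_v(h,y_v)$.

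Call $(z,h)$ *good* if, for every $v$:

- (a) inequality (7) holds for the sets $A_v(h,y)$;
- (b) $\mathsf P_v^z(A_v(h))\ge2^{-B}$.

If $h\sim\Pi_{k-1}^0(z)$, then $z_{\ge k}$ is uniform given $(z_{<k},h)$. By Lemma 4 and a union bound, (a) fails with probability at most $1/N$. For $h\sim\Pi_{k-1}(\mathsf P^z)$, it therefore fails with probability at most $\varepsilon_{k-1}+1/N$.

For (b), fix $z$, $v$, and the inputs of the other learners. The history is then determined by $v$'s messages, so it takes at most $2^{RN}$ values. Each value $h$ has conditional probability at most $\mathsf P_v^z(A_v(h))$. Hence (b) fails for $v$ with probability at most $2^{RN-B}\le N^{-2}$. In total, $(z,h)$ is good with probability at least $1-\varepsilon_{k-1}-2/N$.

Fix a good pair. Let $\Delta_v$ be the left side of (7), and put $a_v=\mathsf P_v^z(A_v(h))$. Since $\mathsf Q_v^z(A_v(h))\le a_v+\Delta_v$, conditions (a) and (b) give $\Delta_v\le N^{-2}(2a_v+\Delta_v)$. Thus $\Delta_v\le3N^{-2}a_v$.

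The mass common to $\Pi_k(\mathsf P^z)$ and $\Pi_k(\mathsf Q^z)$ on extensions of $h$ is at least
$$\prod_v\sum_y\min\{\mathsf P_v^z(A_v(h,y)),\mathsf Q_v^z(A_v(h,y))\}\ge\prod_v(a_v-\Delta_v)\ge\Big(1-\frac3N\Big)\prod_va_v.$$
The last product is the probability of $h$ under $\mathsf P^z$. Summing over good histories and averaging over $z$ gives
$$E_z\,\mathrm{TV}\big(\Pi_k(\mathsf P^z),\Pi_k(\mathsf Q^z)\big)\le\varepsilon_{k-1}+5/N.$$
Lemma 5 and the triangle inequality prove the claim. $\square$

It follows that $\varepsilon_R\le32c_0+2RN^{-1/2}\le1/10$.

Now remove the conditioning of Appendix A and restore the soft expert. Irregular schedules cost at most $1/10$ in TV, and the change of expert costs at most $(R+1)/N$. The law of $(z,\hat\pi)$ is therefore within $1/4$ of a law in which the root key is uniform and independent of $(z_{\le R},\hat\pi)$.

Fix $z_{\le R}$ and $\hat\pi$. With probability $p_{R+1}/n$, a new trajectory starts at the root with $e_{R+1}=1$. At such a state, the two root keys give different optimal actions. By Lemma 3, the two expert action laws are at least $1-2N^{-2}$ apart in TV. By Pinsker's inequality and the triangle inequality, their relative entropies from $\hat\pi$ sum to at least $(1-2N^{-2})^2\ge1/2$.

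At least one root key consequently gives
$$\mathcal L(\hat\pi)\ge\frac{p_{R+1}}{4n}=\frac{c_0^2}{4}\,\frac{N^{2^{-R}}}{m}.$$
This event has probability at least $1/2$ when the root key is independent, and hence at least $1/4$ under the true law. Some fixed $z$ attains this probability. Take $c=c_0^2/4$. $\square$

### B.4 Proof of Lemma 1

Let $\beta=2\Lambda H\ge2$ and $t_0=\lceil H\ln(\beta H^2m)\rceil$, so that $\Gamma=8\beta^2H^2t_0$. Write $\Delta=\theta-\theta_E$ and $\langle f\rangle=E^{\pi_E}\sum_t\gamma^tf(S_t,A_t)$.

For every policy $\pi$, initial state $s$, and state function $f$, telescoping gives
$$E_s^\pi\sum_t\gamma^t\big(\gamma Pf(S_t,A_t)-f(S_t)\big)=-f(s).\tag{10}$$
Let $D_\theta(s)$ be the loss of $\pi_\theta$ from initial state $s$. Applying (10) to $V_\theta$ and $V_E$ yields
$$D_\theta(s)=V_\theta(s)-V_E(s)-\Delta^\top\mu_E(s)\ge0.\tag{11}$$
The same inequality with the two parameters exchanged gives $D_\theta\le\Delta^\top(\mu_\theta-\mu_E)\le\beta$.

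Let $k_t\le\beta$ be the expected KL term at time $t$. Since $\gamma^{t_0}\le e^{-t_0/H}$,
$$\langle\gamma PD_\theta\rangle\le\langle D_\theta\rangle=\sum_t(t+1)\gamma^tk_t\le t_0\mathcal L(\theta)+\beta H^2\gamma^{t_0}\le t_0\mathcal L^+(\theta).\tag{12}$$

Applying (10) to $\mu_{\theta'}$ gives
$$E_s^{\pi_E}\sum_t\gamma^t\psi_{\theta'}(S_t,A_t)=\mu_E(s)-\mu_{\theta'}(s).\tag{13}$$
This proves $EX_{\theta'}=\bar\mu_E$.

Each coordinate of $\psi_{\theta'}(s,\cdot)$ has mean zero under $\pi_{\theta'}$ and lies in an interval of length $H$. Its mean under $\pi_E$ is thus at most $H\,\mathrm{TV}(\pi_E(\cdot|s),\pi_{\theta'}(\cdot|s))$ in absolute value. Pinsker's inequality and Cauchy–Schwarz in (13) give
$$\|\mu_E(s)-\mu_{\theta'}(s)\|_\infty^2\le H^3D_{\theta'}(s)/2.$$
Therefore
$$\|\psi_{\theta'}-\psi_E\|_\infty^2\le H^3(D_{\theta'}+\gamma PD_{\theta'}).\tag{14}$$

Put $Y=\ln(\pi_\theta/\pi_E)$. By (11), $Y=\Delta^\top\psi_E+\gamma PD_\theta-D_\theta$, so $|Y|\le2\beta$. The elementary inequality $e^y-1-y\ge y^2/(2+|y|)$ gives $Y^2\le3\beta(e^Y-1-Y)$. At each state, $e^Y-1-Y$ has $\pi_E$-mean $\mathrm{KL}(\pi_E\|\pi_\theta)$. Hence $\langle Y^2\rangle\le3\beta\mathcal L(\theta)$.

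Now decompose
$$\Delta^\top\psi_{\theta'}=Y+(D_\theta-\gamma PD_\theta)+\Delta^\top(\psi_{\theta'}-\psi_E).$$
The square of the middle term is at most $\beta(D_\theta+\gamma PD_\theta)$. By (12), (14), and $\|\Delta\|_1\le2\Lambda$,
$$\langle(\Delta^\top\psi_{\theta'})^2\rangle\le3\big(5\beta t_0\mathcal L^+(\theta)+2\beta^2Ht_0\mathcal L^+(\theta')\big).$$
Cauchy–Schwarz gives $\mathrm{Var}(\Delta^\top X_{\theta'})\le H\langle(\Delta^\top\psi_{\theta'})^2\rangle$. Since $15\beta\le8\beta^2$, the lemma follows. $\square$

### B.5 Proof of Lemma 2

Condition on the pilots, and let
$$Z=\frac1{\sqrt{m'}}\sum_i\big(X_{\theta_i}(\zeta_i)-\bar\mu_E\big).$$
This vector is centered. If $\Sigma$ is its covariance, then $Z$ lies in the range of $\Sigma$ almost surely. With $\Sigma^\dagger$ the pseudoinverse, $\chi=Z^\top\Sigma^\dagger Z$ has mean at most $d$.

Let $\hat\theta=\mathrm{Fit}(\hat\mu)$, $\Delta=\hat\theta-\theta_E$, $y=\mathcal L^+(\hat\theta)$, and $y_0=\frac1{m'}\sum_i\mathcal L^+(\theta_i)$. Lemma 1 bounds the quadratic form of $\Sigma$ at every point of $\Theta-\theta_E$. In particular, $\Delta^\top\Sigma\Delta\le\Gamma(y+y_0)$.

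By (11) and the optimality of $\hat\theta$, we have $\mathcal L(\hat\theta)\le\Delta^\top(\hat\mu-\bar\mu_E)$. The rounding error contributes at most $1/m$. Cauchy–Schwarz therefore gives
$$y\le\frac2m+\sqrt{\frac{\Gamma(y+y_0)\chi}{m'}}\le\frac2m+\frac y2+\frac{\Gamma\chi}{2m'}+\sqrt{\frac{\Gamma y_0\chi}{m'}}.$$
Rearrange, take expectations, and use $\sigma\ge4/m$:
$$Ey\le2\sigma+2\sqrt{\sigma Ey_0}\le2\sigma+6\sigma\sqrt x\le9\sigma\sqrt x.\qquad\square$$

### B.6 Proof of Theorem 2

Let $\sigma_0=4\kappa\Gamma d/n$. Initially, $\mathcal L^+(0)\le\beta+1\le\Gamma\le9\sigma_0m$.

If $n\ge2\kappa$, each local batch has at least $n/(4\kappa)$ trajectories. Applying Lemma 2 a total of $\kappa$ times gives
$$E\mathcal L^+(\theta^{[v]})\le9\sigma_0m^{2^{-\kappa}}\le18\sigma_0.$$
If $n<2\kappa$, the bound $18\sigma_0$ holds because $\Gamma\le\sigma_0$.

Every learner keeps the same number of unused trajectories, and this number is at least $n/2$. Each round therefore uses at least $m/(4\kappa)$ trajectories, which are independent of its pilots. Apply Lemma 2 in each round with $\sigma=\sigma_0/N$, starting from $x=2N$. This gives
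$$E\mathcal L^+(\hat\theta)\le9\sigma(2N)^{2^{-R'}}\le27\sigma N^{2^{-R}},$$
where the last step uses $N^{2^{-R'}}\le2$ when $R'<R$. This is the stated bound.

The coordinates of $X_\theta$ lie in $[-H^2,2H^2]$, so each rounded coordinate takes $O(\ln(\Lambda Hm))$ bits. $\square$

### B.7 Proofs of the corollaries

*Corollary 1.* In both regimes, the messages of Algorithm 1 have fewer than $N$ bits for large $N$. Theorem 2 gives the upper bounds. For large $C'$, each class contains the corresponding environments of Theorem 1, which proves (i).

For (ii), the claim is immediate if $R>\log_2\log_8N$. Otherwise Theorem 1 forces $N^{2^{-R}}\le e^{O((\ln\ln N)^3)}$. Taking logarithms twice gives the bound on $R$. $\square$

*Corollary 2.* Use the environment of Section 6 with $R=1$. Every inactive demonstration has the same known feature count. The count of an active demonstration is determined by its route, its at most two actions outside $\bot$, and the entry used in its payment. These take polylogarithmically many bits.

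Except with probability $N/\ell!=o(1)$, every learner has fewer than $\ell$ active demonstrations. In that case one $N$-bit message per learner determines all local feature sums exactly. Any method based on these sums thus agrees with some $(1,N)$-protocol with probability $1-o(1)$. Theorem 1 gives the lower bound.

Algorithms 1 and 2 of [1] read the demonstrations through the local reward feature means, the local cost estimates, and the local gradient approximation. All three depend on the data only through the local feature sums. The final claim follows from Theorem 2. $\square$
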